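# An asymptotically sharp threshold for history stack purging under deterministic recording rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A limit is established for concurrent learning (CL) estimators that store $M$ samples to identify $P$ parameters, $M\ge P\ge2$, and purge them once fresh samples reach a fraction $\xi$ of the best minimum singular value seen so far. For every deterministic causal recording rule with $K\ge M$ slots, a bounded trajectory is constructed that offers an optimal stack in every window of a fixed length. On this trajectory, the rule *never* exceeds the fraction $(1-\sqrt{P/M})^2+22(\log(2K)/M)^{1/4}$ of the optimum, whatever its computing power. Conversely, an exchange rule with $M$ slots is developed that attains any fraction below $(1-\sqrt{(P-1)/M})^2$ on every bounded trajectory with such windows. Hence, for deterministic rules that begin by storing the first $M$ samples, the critical purging fraction tends to $(1-\sqrt\gamma)^2$ as $M\to\infty$ with $P/M\to\gamma$ and $\log K=o(M)$. Singular value maximization is shown to guarantee no positive fraction.

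## I. Introduction

CL techniques identify unknown parameters by reusing a finite history stack of recorded data (cf. [1]–[4]). The convergence rate and the sensitivity to errors are governed by the minimum singular value of the information matrix of the stack. Stacks are therefore commonly recorded by singular value maximization [3], where a new sample replaces an old one if the replacement increases this value.

Recorded data can be corrupted by observer transients or made obsolete by parameter changes, which motivates purging (cf. [1], [5]). In the algorithm of Kamalapurkar, Reish, Chowdhary, and Dixon [1], an auxiliary stack replaces the active stack when its minimum singular value reaches a fraction $\xi$ of the best value so far. A large $\xi$ protects the quality of the stack. However, the asymptotic result in [1, Theorem 1] assumes that purging occurs infinitely often. Persistent excitation (PE) ensures that a full rank stack can be recorded again, but not that it will pass the threshold. The question is therefore how large $\xi$ can be, if the recording rule may be redesigned at will.

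Offline selection of a stack is the E-optimal design problem. Results such as [6] and [7] round the solution of a convex program that involves all the data, and [7] obtains the fraction $(1-\sqrt{(P-1)/M})^2$ when repetition is allowed. The exchange algorithm in [8] avoids the convex program, but the stack size in its guarantee grows with the condition number of the optimal design.

The known negative results concern other benchmarks or more restricted algorithms. A loss of order $\sqrt{P/M}$ is shown in [9] relative to fractional designs, which need not be realizable as stacks. The closest result is due to Srivastava and Trevisan [10], where the constant $(1-\sqrt{P/M})^2$ limits a player who irrevocably takes one vector from each of $M$ successive bases. A recording rule is stronger than that player, since it can keep a whole basis, revoke its choices, and wait indefinitely.

In this paper, these additional abilities are shown to be of no asymptotic benefit to a deterministic rule with subexponentially many slots. Many optimal stacks are presented in interleaved form, and each is abandoned as soon as the rule retains a piece of it. A matching exchange rule is also developed. It approaches the offline guarantee of [7] causally, for matrix-valued regressors, and without a conditioning assumption. Together, the two results determine the critical fraction up to an error that vanishes as $M\to\infty$, uniformly in $P$. The results concern estimators that store individual samples, and do not restrict estimators that accumulate sums of data.

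## II. System dynamics and recorded data

As in [1], consider
$$\dot x=f_1(x)+g(x)u+Y(x)\theta,\tag{1}$$
where $\theta\in\mathbb R^P$ is unknown, $Y(x)\in\mathbb R^{n\times P}$, the known functions are locally Lipschitz, and $x,\dot x,u$ are bounded. The recording rule has no authority over $u$. Samples arrive periodically, at the normalized times $t_i=i$.

Let $Y_i\triangleq Y(x(t_i))$ and $W_i\triangleq Y_i^TY_i$, and let $\|Y_i\|\le\overline Y$. For a finite set $S$ of sample indices, define
$$A(S)\triangleq\sum_{i\in S}W_i,\qquad \lambda(S)\triangleq\lambda_{\min}(A(S)),\qquad \overline\lambda\triangleq\sup_{|S|=M}\lambda(S).$$
Thus, $\overline\lambda$ is the best level achievable with full knowledge of the future. Throughout, $M\ge P\ge2$.

With the active stack $\mathcal H$, the parameter estimation error in [1] obeys
$$\dot{\tilde\theta}=-k\Gamma A(\mathcal H)\tilde\theta+k\Gamma Q-\Gamma Y^T(x)\tilde x,\qquad Q\triangleq\sum_{j\in\mathcal H}Y_j^T\dot{\tilde x}(t_j),\tag{2}$$
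where $\tilde x$ is the observer error, $k>0$, and $\Gamma\succ0$. If purging stops at a stack with $Q\neq0$, then $\tilde\theta$ and $\tilde x$ cannot both tend to zero, since $\dot{\tilde\theta}$ would then have a nonzero limit.

Two excitation conditions are used.

- The data are *$(N,\underline\lambda)$-exciting* if every $N$ consecutive samples admit weights $\omega_i\ge0$ with $\sum\omega_i=M$ and $\sum\omega_iW_i\succeq\underline\lambda I\succ0$. Equal weights give the usual sampled PE condition.
- The data are *ideally exciting* if $\overline\lambda>0$ and, for some $N$, every $N$ consecutive samples contain a set $T$ with $|T|=M$ and $\lambda(T)=\overline\lambda$.

Ideally exciting data are $(N,\overline\lambda)$-exciting. Every periodic PE sequence is ideally exciting, with a window of $M$ periods. Under ideal excitation, a failure to purge cannot be attributed to fading excitation.

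## III. Algorithms to record the history stack

### A. Purging with a dynamic threshold

A *recording rule with $K\ge M$ slots* holds a set $\mathcal S_i$ after the $i$th sample and nominates an auxiliary stack $\mathcal G_i$, subject to
$$\mathcal S_0=\emptyset,\quad \mathcal S_i\subseteq\mathcal S_{i-1}\cup\{i\},\quad|\mathcal S_i|\le K,\quad\mathcal G_i\subseteq\mathcal S_i,\quad|\mathcal G_i|\le M.\tag{3}$$
Its decisions can be arbitrary deterministic functions of everything observed up to $t_i$. However, a discarded sample cannot be returned to a slot.

Purging is governed by a fraction $\xi\in(0,1]$ and a record $\eta$, initialized at $\eta_0>0$. Whenever
$$|\mathcal G_i|=M\quad\text{and}\quad\lambda(\mathcal G_i)\ge\xi\eta,\tag{4}$$
the updates $\mathcal H\leftarrow\mathcal G_i$ and $\eta\leftarrow\max\{\eta,\lambda(\mathcal G_i)\}$ are made, and the $K$ slots are emptied. The dwell time is zero, as in the PE analysis of [1].

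A fraction $\xi$ is called *sustainable* if some rule with $\mathcal G_M=\{1,\dots,M\}$ purges infinitely often on every ideally exciting trajectory with $\overline\lambda\ge\eta_0$. The supremum of the sustainable fractions is the *critical fraction* $\xi^*(P,M,K)$. The condition on $\mathcal G_M$ is satisfied in [1]. It prevents a rule from keeping its record low by refusing good data from the outset.

### B. Barrier-based exchange algorithm

Let $\epsilon>0$ be a design constant, and define
$$q\triangleq\sqrt{\frac M{P-1}},\qquad w\triangleq P(q-1),\qquad\xi_0\triangleq\Big(1-\frac1q\Big)^2.$$
For $B\succ0$, define the potential
$$\Phi(B)\triangleq\max_{0<\ell<\lambda_{\min}(B)}\ell^{\,w}\det(B-\ell I).$$
The function $\ell\mapsto\ell\operatorname{tr}(B-\ell I)^{-1}$ increases from $0$ to $\infty$ on this interval. Hence, the maximizer is the unique solution of
$$\ell\operatorname{tr}R=w,\qquad R\triangleq(B-\ell I)^{-1}\succ0.\tag{5}$$
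For a full stack $\mathcal G$, let $\ell$ and $R$ be computed with $B=A(\mathcal G)+\epsilon I$. Replacement of a stored sample $j$ by a new sample $i$ is scored by
$$E_{ji}\triangleq\big(1-\operatorname{tr}(RW_j)\big)\big(1+\operatorname{tr}(RW_i)\big)+\operatorname{tr}(RW_jRW_i).\tag{6}$$
The use of a barrier $\ell$ below the spectrum originates in [11]. For $n=1$, (6) is Fedorov's determinant exchange formula [12], applied to the shifted matrix $B-\ell I$.

**Algorithm 1** (executed at each sample $i$, with $\mathcal S=\mathcal G$).

1. If $|\mathcal G|<M$, add $i$ to $\mathcal G$.
2. Otherwise, if $E_{ji}>1+1/M$ for some $j\in\mathcal G$, replace the oldest such $j$ by $i$.
3. If (4) holds, purge.

The pair $(\ell,R)$ is recomputed only when the stack changes. Neither $N$ nor $\overline Y$ is used.

## IV. Analysis

### A. Persistent purging below the critical fraction

The analysis of Algorithm 1 has three parts. Part 1 bounds the number of exchanges, Part 2 shows that a stack that survives an exciting window is informative, and Part 3 combines the two.

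#### Part 1: Growth of the potential

The following lemma extends the exchange formula, as an inequality, to regressors of any rank.

**Lemma 1.** *Let $X,Z\succeq0$ and $E\triangleq(1-\operatorname{tr}X)(1+\operatorname{tr}Z)+\operatorname{tr}(XZ)$. If $E>0$, then $I-X+Z\succ0$ and $\det(I-X+Z)\ge E$. Consequently, Algorithm 1 makes at most*
$$J\triangleq\Big\lfloor(M+1)Pq\,\log\big(1+M\overline Y^2/\epsilon\big)\Big\rfloor$$
*exchanges in any interval without a purge.*

*Proof.* The eigenvalues of $Z$ are at most $\operatorname{tr}Z$, so
$$(I+Z)^{-1}=I-Z(I+Z)^{-1}\preceq I-\frac{Z}{1+\operatorname{tr}Z}.$$
Hence, $X'\triangleq(I+Z)^{-1/2}X(I+Z)^{-1/2}\succeq0$ satisfies $1-\operatorname{tr}X'\ge E/(1+\operatorname{tr}Z)>0$. It follows that $I-X'\succ0$, so $I-X+Z\succ0$, and
$$\det(I-X+Z)=\det(I+Z)\det(I-X')\ge(1+\operatorname{tr}Z)(1-\operatorname{tr}X')\ge E.$$

At an exchange, apply this with $X=R^{1/2}W_jR^{1/2}$ and $Z=R^{1/2}W_iR^{1/2}$. The old $\ell$ remains admissible for the new matrix, and $\det(B-\ell I)$ grows by a factor greater than $1+1/M$. Hence, so does $\Phi(B)$.

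The potential is monotone in the semidefinite order and homogeneous of degree $P+w=Pq$. Since $\epsilon I\preceq B\preceq(\epsilon+M\overline Y^2)I$, its total growth factor is at most $(1+M\overline Y^2/\epsilon)^{Pq}$. The claim follows from $\log(1+1/M)\ge1/(M+1)$. ∎

#### Part 2: Quality of a surviving stack

The following lemma is obtained by summing the scores over the stack, as in the analysis of D-optimal exchange in [13]. The normalization (5) turns this sum into a bound on the minimum eigenvalue.

**Lemma 2.** *Let the data be $(N,\underline\lambda)$-exciting. If a full stack $\mathcal G$ undergoes no exchange during $N$ consecutive samples, then $\lambda(\mathcal G)\ge\xi_0\underline\lambda-\epsilon$.*

*Proof.* Let $i$ be one of these samples. Since $A(\mathcal G)=R^{-1}+(\ell-\epsilon)I$, (5) and (6) give
$$M+1\ge\sum_{j\in\mathcal G}E_{ji}=(M-P-w+\epsilon\operatorname{tr}R)\big(1+\operatorname{tr}(RW_i)\big)+\operatorname{tr}(RW_i)+(\ell-\epsilon)\operatorname{tr}(R^2W_i).$$
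The terms containing $\epsilon$ have a nonnegative sum, because $R^2\preceq(\operatorname{tr}R)R$. Therefore,
$$\operatorname{tr}(CW_i)\le P+w+1,\qquad C\triangleq(M+1-P-w)R+\ell R^2.\tag{7}$$
The matrix $C$ is positive definite, since
$$(P+w)^2=\frac{MP^2}{P-1}\le M(P+2)<(M+1)^2.$$
Summing (7) with the weights $\omega_i$ thus yields $\underline\lambda\operatorname{tr}C\le M(P+w+1)$.

Using $\operatorname{tr}R^2\ge(\operatorname{tr}R)^2/P$ and $(P-1)q=M/q$,
$$\ell\operatorname{tr}C\ge w\Big(M+1-P-w+\frac wP\Big)=wM\Big(1-\frac1q\Big).$$
Hence, $\ell\ge\underline\lambda\,w(1-1/q)/(P+w+1)$. Furthermore, $w/\ell=\operatorname{tr}R\ge1/(\lambda(\mathcal G)+\epsilon-\ell)$, that is,
$$\lambda(\mathcal G)+\epsilon\ge\ell\,\frac{w+1}{w}.\tag{8}$$
The last two bounds and $\frac{w+1}{P+w+1}\ge\frac w{P+w}=1-\frac1q$ prove the lemma. ∎

#### Part 3: Bounded time between purges

**Theorem 1.** *Let the data be $(N,\underline\lambda)$-exciting, and let $N^*\triangleq M+(J+1)N$.*

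*(a) If Algorithm 1 is run without purging, then, for all but at most $N^*-1$ indices $i$, the stack is full and $\lambda(\mathcal G_i)\ge\xi_0\underline\lambda-\epsilon$.*

*(b) If it is run with purging, $\eta_0\le\overline\lambda$, and $\xi\overline\lambda\le\xi_0\underline\lambda-\epsilon$, then a purge occurs at least once in every $N^*$ samples.*

*Proof.* The stack is incomplete at $M-1$ indices. By Lemma 1, at most $J+1$ full stacks follow. By Lemma 2, each one that violates the bound is in place at no more than $N$ indices. This proves (a).

After each purge, the algorithm restarts on data that are again $(N,\underline\lambda)$-exciting. Since $\eta\le\overline\lambda$ at all times, (a) implies that (4) holds within $N^*$ samples. ∎

Under the conditions in (b), once the first purge has occurred, the term $Q$ in (2) contains only derivative errors from the last $2N^*$ samples.

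**Remark 1.** The same exchanges remove the conditioning assumption of [8, Theorem 1.3] in the offline setting without repetition, when the benchmark is the best $M$-element set. Let $M>P$, $\rho\triangleq\sqrt{P/M}$, and take $w=\sqrt{MP}-P$. Suppose that no sample outside $\mathcal G$ triggers an exchange.

With $\tau_i\triangleq\operatorname{tr}(RW_i)$, (5) gives $\sum_{j\in\mathcal G}\tau_j\le P+w$, so $\tau_*\triangleq\min_{j\in\mathcal G}\tau_j\le\rho$. By (6), $\tau_i\le(\tau_*+1/M)/(1-\rho)$ for $i\notin\mathcal G$. Thus, every $M$-element set $T$ satisfies
$$\lambda(T)\frac w\ell\le\sum_{i\in T}\tau_i\le\frac{P+w+1}{1-\rho},$$
and (8) gives $\lambda(\mathcal G)\ge(1-\rho)^2\lambda(T)-\epsilon$.

### B. A limit for every recording rule

In the following, a *frame* is a list of $M$ unit vectors in $\mathbb R^P$ with $\sum vv^T=(M/P)I$. Frames exist for all $M\ge P$ [14]. By comparison of traces, a frame is an optimal stack among unit-norm row regressors. Given several frames, a *transversal* consists of $M$ vectors taken from $M$ different frames.

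Parts 1 and 2 produce many frames all of whose transversals are poor. Part 3 constructs a trajectory that confines a given rule to transversals. Two published facts are used.

- **(F1)** [15]. If $G$ is an $M\times P$ standard Gaussian matrix, then the eigenvalues of $G^TG$ are distributed as those of $DD^T$. Here, $D$ is $P\times P$ and lower bidiagonal, with independent entries $D_{ii}\sim\chi_{M-i+1}$ and $D_{i+1,i}\sim\chi_{P-i}$.
- **(F2)** [16]. An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It deviates from its mean by at least $t$ in a given direction with probability at most $e^{-t^2/(2L^2)}$. In particular, $\mathbb E\chi_d\ge\sqrt{d-1}$.

#### Part 1: A tail bound for one transversal

A union bound over all transversals requires a very small failure probability. It is obtained by averaging eigenvalues, in the spirit of [17]. Let $\Lambda_r(A)$ denote the mean of the $r$ smallest eigenvalues of $A$. By Ky Fan's principle,
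$$\lambda_{\min}(A)\le\Lambda_r(A)=\frac1r\min_{V^TV=I_r}\operatorname{tr}(V^TAV).\tag{9}$$

**Lemma 3.** *Let $G$ be as in (F1), and let $r,b$ be positive integers with $rb\le P$. Then*
$$\mathbb E\Lambda_r(G^TG)\le\mu\triangleq(\sqrt M-\sqrt P)^2+2\sqrt{MP}\Big(\frac1b+\frac{rb}P\Big),$$
*and $\Pr\{\lambda_{\min}(G^TG)>(\sqrt\mu+t)^2\}\le e^{-rt^2/2}$ for all $t>0$.*

*Proof.* The matrix $T\triangleq DD^T$ is tridiagonal, and $\mathbb ET_{ii}\le M+P$. For $i<rb$,
$$\mathbb ET_{i,i+1}=\mathbb ED_{ii}\,\mathbb ED_{i+1,i}\ge\sqrt{(M-i)(P-i-1)}\ge\sqrt{MP}\Big(1-\frac{rb}P\Big).$$
Split the first $rb$ coordinates into $r$ consecutive blocks of length $b$. For each block, let $v$ have the entries $(-1)^i/\sqrt b$ on the block and zero elsewhere. These vectors are orthonormal, and
$$\mathbb E\,v^TTv\le M+P-2\sqrt{MP}\Big(1-\frac1b\Big)\Big(1-\frac{rb}P\Big)\le\mu.$$
The first claim follows from (9) and (F1).

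By (9), $\sqrt{\Lambda_r(G^TG)}=r^{-1/2}\min_V\|GV\|_F$. This function of $G$ is $r^{-1/2}$-Lipschitz in the Frobenius norm, and its mean is at most $\sqrt\mu$. The second claim follows from (F2). ∎

#### Part 2: Frames that cannot be mixed

**Lemma 4.** *Let $F\ge M$ be an integer, $\beta\triangleq\log(4FM)$, and $\nu\triangleq(\beta/M)^{1/4}$. There exist $F$ frames and a constant $\xi_1<1$, with*
$$\xi_1\le\big(1-\sqrt{P/M}\big)^2+16\nu,$$
*such that every transversal satisfies $\lambda_{\min}(\sum vv^T)\le\xi_1M/P$.*

*Proof.* Apply $F$ independent uniformly distributed orthogonal matrices to a fixed frame. The vectors of each transversal are then independent and uniform on the sphere. Let $\xi_1$ be the maximum of $(P/M)\lambda_{\min}(\sum vv^T)$ over all transversals, of which there are at most $(FM)^M$.

By comparison of traces, $\xi_1\le1$, with equality only if some transversal is a frame. In that case, its last vector is determined up to sign by the others, which has probability zero since $P\ge2$. Thus, $\xi_1<1$ almost surely.

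Let $\rho\triangleq\sqrt{P/M}$, $a\triangleq(1-\rho)^2$, and $\delta\triangleq\nu/\rho$. If $\delta\ge1/8$, then $a+16\nu\ge a+2\rho\ge1$, and the lemma follows. Assume that $\delta<1/8$, so that $\nu<1/8$ as well.

Select $b=\lceil1/\delta\rceil$ and $r=\lceil\sqrt{M\beta}\rceil$. Since $\sqrt{M\beta}=\delta^2P\ge2$,
$$rb\le\frac32\delta^2P\cdot\frac4{3\delta}=2\delta P\le P.$$
Hence, Lemma 3 applies, with $\mu\le M(a+6\nu)$.

Multiply each of the $FM$ vectors by an independent $\chi_P$ radius. Each transversal then forms the rows of a standard Gaussian matrix $G$. For $t=\nu\sqrt{2M}$, the inequality $rt^2/2\ge M\beta$ holds. Therefore, except with probability $(FM)^Me^{-M\beta}\le1/4$, all transversals satisfy
$$\frac{\lambda_{\min}(G^TG)}M\le\big(\sqrt{a+6\nu}+\sqrt2\,\nu\big)^2\le a+10\nu,\tag{10}$$
where $a+6\nu\le1-\rho+\frac34\rho\le1$ is used.

By (F2), except with probability $FMe^{-\beta}=1/4$, all the radii are at least
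$$\sqrt{P-1}-\sqrt{2\beta}\ge\sqrt P-3\sqrt\beta=\sqrt P(1-3\delta\nu)\ge\sqrt P(1-\nu/2).\tag{11}$$
Thus, (10) and (11) hold together with probability at least $1/2$. On this event, $G^TG\succeq P(1-\nu/2)^2\sum vv^T$ for every transversal, and
$$\xi_1\le\frac{a+10\nu}{(1-\nu/2)^2}\le(a+10\nu)(1+2\nu)\le a+16\nu.\qquad∎$$

#### Part 3: Construction of the trajectory

**Theorem 2.** *Let $K\ge M\ge P\ge2$. There exist a scalar system of the form (1), with polynomial $Y$, and a constant $\xi_1<1$ satisfying*
$$\xi_1\le\Big(1-\sqrt{\frac PM}\Big)^2+22\Big(\frac{\log(2K)}M\Big)^{1/4},\tag{12}$$
*with the following property. For every deterministic recording rule with $K$ slots, there is a trajectory with bounded $x,\dot x,u$ on which*

*(a) $\|Y_i\|=1$ for all $i$, and every $2M(KM+1)$ consecutive samples contain a stack with the optimal level $\overline\lambda=M/P$;*

*(b) $\lambda(\mathcal G_i)\le\xi_1\overline\lambda$ for all $i$.*

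*Proof.* Take $F=KM+1$ frames from Lemma 4. Since $4FM\le(2K)^3$ and $16\cdot3^{1/4}<22$, (12) holds.

The vectors $Y_i^T$ are presented in an infinite succession of rounds. A round starts with a list of all $F$ frames and consists of the stages $j=1,\dots,M$. Stage $j$ has two steps.

1. Every frame from which the rule currently holds a sample is deleted from the list.
2. The $j$th vector of each remaining frame is presented, in a fixed order.

At most $K$ frames are deleted per stage, so some frame survives all $M$ stages. Every round therefore presents a complete frame. A round has at most $FM$ samples, so any $2FM$ consecutive samples contain a complete round. This proves (a).

A frame supplies a sample only during a stage at whose start the rule holds none of its samples, and it supplies only one during that stage. By (3) and induction, the rule never holds two samples of the same frame, even across rounds. Since $F\ge M$, each $\mathcal G_i$ is contained in a transversal, and Lemma 4 gives (b).

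It remains to realize the data by a system. Enumerate the vectors of the frames as $v_1,\dots,v_{FM}$. Let $f_1=0$ and $g=1$, fix any $\theta$, and let $Y$ be a polynomial with $Y(l)=v_l^T$ for $l=1,\dots,FM$. Between consecutive sampling times, let $x_d$ move to the integer that labels the next vector, along a fixed smooth profile with zero derivative at both ends.

With $x(0)=x_d(0)$ and $u=\dot x_d-Y(x_d)\theta$, the solution of (1) is $x=x_d$, and $x,\dot x,u$ are bounded. The signals up to $t_i$ do not depend on later vectors. Since the rule is deterministic, the construction recursively defines a single input signal. ∎

If the rule is time-invariant and consults only the stored regressors, the incoming regressor, and a finite-state memory, then its state at the start of a round has finitely many values. The data in Theorem 2 are then eventually periodic.

The proof also applies to every realization of a randomized rule, provided the input can react to the contents of the slots. For inputs fixed in advance, determinism is essential, since repeated random guessing of sample positions eventually finds an optimal stack.

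### C. The critical fraction

**Theorem 3.** *For all $K\ge M\ge P\ge2$, the critical fraction satisfies $\xi^*(P,M,K)<1$ and*
$$\Big(1-\sqrt{\frac{P-1}M}\Big)^2\le\xi^*(P,M,K)\le\Big(1-\sqrt{\frac PM}\Big)^2+22\Big(\frac{\log(2K)}M\Big)^{1/4}.$$
*In particular, $\xi^*\to(1-\sqrt\gamma)^2$ as $M\to\infty$ with $P/M\to\gamma$ and $\log K=o(M)$.*

*Proof.* Given $\xi<\xi_0$, run Algorithm 1 with $\epsilon=(\xi_0-\xi)\eta_0$. For ideally exciting data with $\overline\lambda\ge\eta_0$, Theorem 1(b) applies with $\underline\lambda=\overline\lambda$. Hence, $\xi$ is sustainable.

Given $\xi>\xi_1$, scale $Y$ in Theorem 2 so that $\overline\lambda\ge\eta_0$, and present one complete frame first. Since $\mathcal G_M=\{1,\dots,M\}$, a purge occurs and sets $\eta=\overline\lambda$. Apply the construction in Theorem 2 to the subsequent decisions of the rule. The resulting data are ideally exciting, but $\lambda(\mathcal G_i)\le\xi_1\overline\lambda<\xi\eta$ for all $i>M$. No second purge occurs, so $\xi^*\le\xi_1$. ∎

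In the second half of the proof, the active stack retains the first $M$ samples forever. These are the transient samples that purging is intended to remove.

The error term in Theorem 3 is $o(\sqrt{P/M})$ whenever $M\log K=o(P^2)$. Hence, if also $P/M\to0$, then $1-\xi^*=(2+o(1))\sqrt{P/M}$.

The following proposition shows that reweighting or duplicating the stored samples does not change the limit.

**Proposition 1.** *Let $M\to\infty$ with $P/M\to\gamma\in(0,1]$, $K\ge M$, and $\log K=o(M)$. The frames used in the construction of Theorem 2 can be selected so that*
$$\lambda_{\min}\Big(\sum_{j\in\mathcal G_i}\omega_jW_j\Big)\le\big((1-\sqrt\gamma)^2+o(1)\big)\overline\lambda$$
*uniformly over all rules, all $i$, and all nonnegative weights with sum $M$.*

*Proof.* Use the random frames and radii of Lemma 4. Rounding the weights up to multiples of $1/M$ does not decrease the minimum eigenvalue, and leaves a sum of at most $M+1$. There are at most $(FM)^M(M^2+1)^M=e^{o(P^2)}$ pairs of a transversal and a rounded weight vector. Fix one pair and an integer $b\ge2$, and let $r=\lfloor P/b^2\rfloor$.

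Condition on the $r$ Gaussian vectors with the largest weights, and restrict the weighted matrix to their orthogonal complement. This does not decrease its minimum eigenvalue. The restriction is distributed as $G^T\Omega G$, where $G$ is an $M\times(P-r)$ standard Gaussian matrix and $\Omega\succeq0$ is diagonal, with $\operatorname{tr}\Omega\le M+1$ and $\|\Omega\|\le(M+1)/r$.

By (9), $\Lambda_r$ is concave. Cyclic shifts of the diagonal of $\Omega$ preserve the distribution of $G^T\Omega G$. Averaging over these shifts and using Lemma 3,
$$\mathbb E\Lambda_r(G^T\Omega G)\le\frac{M+1}M\,\mathbb E\Lambda_r(G^TG)\le M\big((1-\sqrt\gamma)^2+O(1/b)+o(1)\big).$$
The function $\sqrt{\Lambda_r(G^T\Omega G)}$ is $(\sqrt{M+1}/r)$-Lipschitz in $G$. By (F2), it exceeds its mean by $\sqrt M/b$ with probability at most $e^{-r^2/(4b^2)}$. For fixed $b$, the union of these events over all pairs has vanishing probability.

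The first inequality in (11) shows that, with probability at least $3/4$, all radii are at least $(1-o(1))\sqrt P$. The claim thus holds with an additional error $O(1/b)$, and $b$ is arbitrary. ∎

## V. Illustrative examples

The first example concerns singular value maximization, as used in [1]. Given any $\xi\in(0,1]$ and $M\ge P\ge2$, select $c>0$ with $c^2<\xi$. Let $v_1,\dots,v_M$ be a frame, let $\eta_0\le M/P$, and repeat the regressors
$$v_1,\dots,v_M,\;cv_1,\dots,cv_M$$
periodically. These data are ideally exciting, and can be realized as in Theorem 2.

The first purge sets $\eta=M/P$. The next $M$ samples give $A(\mathcal G)=c^2(M/P)I$. Any incoming regressor is orthogonal to some nonzero vector, along which an exchange cannot increase the quadratic form. Hence, no exchange increases $\lambda(\mathcal G)$, and no further purge occurs. This is an instance of the known failure of direct exchange for E-optimal design (cf. [8, Section 3.3.2]). On the same data, Algorithm 1 with $\epsilon=(\xi_0-\xi)\eta_0$ purges at bounded intervals for every $\xi<\xi_0$.

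The second example concerns the size of the stack. Let $m(\xi)\triangleq(1-\sqrt\xi)^{-2}$ for $\xi\in(0,1)$. By Theorem 3, any $M\ge P$ with $M>m(\xi)(P-1)$ sustains $\xi$. If $M/P$ tends to a constant below $m(\xi)$ and $\log K=o(M)$, then $\xi$ is unsustainable for all large $P$. Table I lists the resulting cost of a demanding threshold.

*Table I. Critical number of stack entries per parameter.*

| $\xi$ | 0.25 | 0.5 | 0.9 | 0.95 |
|---|---|---|---|---|
| $m(\xi)$ | 4 | 11.7 | 380 | 1560 |

The value $\xi=1$, used in the simulation in [1], is not sustainable for any finite $M$ and $K$, although it can succeed on particular trajectories.

## VI. Concluding remarks

The critical fraction for history stack purging is determined asymptotically for deterministic recording rules with subexponentially many slots. Above it, purging can stop permanently even though an optimal stack is offered in every window. Below it, a single-exchange rule purges at bounded intervals under ideal excitation. The results decide when the persistent purging hypothesis of [1] can be guaranteed. The stability analysis of the coupled observer and estimator is not revisited.

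The guarantee for Algorithm 1 holds at every size. In contrast, the error term in (12) is small only for very large stacks, and for small stacks Theorem 3 gives only the upper bound $\xi^*<1$. The exact critical fraction for fixed $P$, and the time that randomized rules need to exceed it on inputs fixed in advance, remain open.
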